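# Sharp bounds on the gain from nonmonotonicity in filter SQP methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonmonotone filter of Shen, Leyffer and Fletcher accepts a trial point that is dominated by at most $M$ entries. We determine what the level $M$ is worth to a trust-region sequential quadratic programming method without second-order correction steps. We assume bounded problem data with Lipschitz Hessians, a uniform linear independence constraint qualification, globally solved subproblems, and successful feasibility restoration. We give a method of level $M$ that needs $\mathcal O(\epsilon^{-2}/M+\epsilon^{-3/2})$ iterations to reach an iterate from which one auxiliary subproblem yields an $\epsilon$-KKT point. Bounded iterates have a KKT accumulation point at which the reduced Hessian has no curvature below $-\mathcal O(1/M)$. Both orders in $M$ are sharp: for the $\ell_\infty$ trust region, we give problems and starting points for which no choice of radii satisfying a mild compatibility condition does better. In particular, no finite level excludes convergence to a saddle point. If the level grows like the reciprocal of the radius, the complexity is $\mathcal O(\epsilon^{-3/2})$ and bounded iterates have a second-order accumulation point. They converge quadratically if such points satisfy the second-order sufficient condition.

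**Keywords** Nonlinear optimization · Nonmonotone filter · Worst-case complexity · Second-order convergence

## 1 Introduction and background

Our subject is the nonlinear program

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I, \tag{1.1}
$$

with $m$ constraints and smooth, possibly nonconvex, functions.

Filter methods [10, 11] judge a sequential quadratic programming (SQP) step by comparing its constraint violation and objective value with those of earlier iterates. A good step can increase both quantities. This Maratos effect may cause Newton steps to be rejected near a minimizer, and steps of negative curvature to be rejected near a saddle point [2]. The classical remedies are second-order correction (SOC) steps [2, 23], acceptance tests that contain multipliers [7, 22], and nonmonotone tests [5, 12, 14].

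Shen, Leyffer and Fletcher [21] introduced a particularly simple nonmonotone test: count the filter entries that dominate the trial point, and accept the point if the count is at most $M$. Their local analysis shows that Newton steps pass this test without corrections. They also suggest that keeping the objective in the filter guards against saddle points, and that nonmonotonicity speeds up their code by allowing larger radii far from a solution. Their theory addresses neither suggestion, and it does not distinguish between levels $M\ge1$.

We answer both questions in the worst case. The upper bounds assume bounded data with Lipschitz Hessians, a uniform linear independence constraint qualification (LICQ), global subproblem solutions and successful restoration.

1. **Level $M$ gains a factor $M$.** A filter method without corrections needs $\mathcal O(\epsilon^{-2}/M+\epsilon^{-3/2})$ iterations to reach an iterate from which one auxiliary subproblem gives an $\epsilon$-KKT point (Theorem 3.2). Order $\epsilon^{-2}/M$ iterations can be necessary (Theorem 5.1). The exact order is therefore $\epsilon^{-2}/M$ for $1\le M\le\epsilon^{-1/2}$.
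2. **Level $M$ gives second-order accuracy $1/M$.** Bounded iterates have a KKT accumulation point with curvature at least $-C/M$ on the tangent space of the active constraints (Theorem 3.3). This order cannot be improved (Theorem 5.2). The algorithm of [21] itself can converge to a nondegenerate saddle point from a special starting point (Corollary 5.1).
3. **An unbounded level replaces SOC steps.** With level $\lceil1/\rho\rceil$ at radius $\rho$, the complexity is $\mathcal O(\epsilon^{-3/2})$, and bounded iterates have a second-order accumulation point. If such points satisfy the second-order sufficient condition, the whole primal-dual sequence converges quadratically (Theorem 4.1). Strict complementarity is not needed.

The lower bounds concern the $\ell_\infty$ trust region of [21]. They hold for every choice of radii that leaves room for the step to the linearized constraints, even a choice made with full knowledge of the problem.

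The complexity bounds that we know for nonmonotone methods, such as [4], are no better than their monotone counterparts. Ding, Tran and Vicente [9] recently asked, in the setting of direct search, for problem classes on which nonmonotonicity has a provable advantage. The order $\epsilon^{-3/2}$ is optimal for second-order methods already without constraints [3], where it is attained by trust-region methods with a fixed radius of order $\sqrt\epsilon$ [17] or with special radius updates [6].

For equality constraints, Goyens, Eftekhari and Boumal [13] reach second-order points using Fletcher's augmented Lagrangian. The closest result to our third item is that of Dimou and O'Neill [8]. They obtain the order $\epsilon^{-3/2}$ and quadratic convergence for equality constraints, using cubic subproblems, a penalty function and SOC steps. They allow inexact subproblem solutions and have a better dependence on a separate feasibility tolerance. For inequality constraints, Nabou and Necoara [18] obtain the order $\epsilon^{-3/2}$ to first-order points with feasible iterates and cubic models of the constraints. Our iterates come from ordinary quadratic programs (QPs), both kinds of constraint are allowed, and the filter test contains no multipliers or penalty parameter.

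Section 2 states the algorithm. Sections 3 and 4 contain its global and local analysis, and Sect. 5 gives the lower bounds.

**Notation** We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. The constraint Jacobian is $J(x)$, the Lagrangian is $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and $\nabla L$, $\nabla^2L$ are its derivatives in $x$. We put

$$
h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\},\qquad
\mathcal A(x,\nu)=\mathcal E\cup\{i\in\mathcal I: c_i(x)\ge-\nu\},
$$

and $1/\infty=0$.

## 2 Definitions and algorithm statement

At a pair $(x,\lambda)$ and a radius $\rho$, the subproblem $\mathrm{QP}(x,\lambda,\rho)$ is

$$
\begin{cases}
\underset{d}{\text{minimize}} & q(d)=\nabla f(x)^Td+\tfrac12d^T\nabla^2L(x,\lambda)d\\
\text{subject to} & c_i(x)+\nabla c_i(x)^Td=0,\quad i\in\mathcal E,\\
& c_i(x)+\nabla c_i(x)^Td\le0,\quad i\in\mathcal I,\qquad \|d\|\le\rho .
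\end{cases}
$$

We call it *compatible* if it has a feasible point with $\|d\|<\rho$. A solution $d$ then has multipliers $\hat\lambda$ and $z$ with

$$
\nabla q(d)+J(x)^T\hat\lambda+z=0,\qquad \hat\lambda_{\mathcal I}\ge0,\qquad \hat\lambda_i\big(c_i(x)+\nabla c_i(x)^Td\big)=0\ \ \forall i, \tag{2.1}
$$

and $z^Td=\rho\|z\|_*$. In particular, $z=0$ if $\|d\|<\rho$.

**Definition 2.1** Let $\beta,\gamma\in(0,1)$ and $\xi\ge0$. The *entry* of a point $\hat x=x+d$ is $(\hat\theta,\hat f)=(h(\hat x)+\xi\|d\|^2,\ f(\hat x))$. The point is *dominated* by an entry $(\theta_j,f_j)$ if

$$
\hat\theta>\beta\theta_j\quad\text{and}\quad \hat f>f_j-\gamma\hat\theta .
$$

Otherwise it is *acceptable* to that entry.

For $\xi=0$ this is the definition in [21]. Taking $\xi>0$ lets us dispense with switching and sufficient reduction conditions. Given $M\in\{1,2,\dots\}\cup\{\infty\}$, the level used at radius $\rho$ is

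$$
M_\rho=\min\{M,\lceil1/\rho\rceil\}.
$$

**Algorithm 2.1**

Choose $\beta,\gamma\in(0,1)$, $\xi>0$, $\zeta>0$ and $M$. Set $\rho_0=1$ and $\lambda_0=0$, and let the filter be empty. Use feasibility restoration, if necessary, to find $x_0$ with $h(x_0)\le1$.

For $k=0,1,\dots$, if $\mathrm{QP}(x_k,\lambda_k,\rho_k)$ is compatible, compute a global solution $d_k$ with multipliers $\hat\lambda_k,z_k$, and put $\hat x_k=x_k+d_k$. Then apply the first of the following cases that holds.

- **(R)** *The QP is incompatible, or $\rho_k\|\hat\lambda_k\|_1>\zeta$.* Flush the filter, set $\rho_{k+1}=\rho_k/2$ and $\lambda_{k+1}=0$, and use restoration to find $x_{k+1}$ with $h(x_{k+1})\le\rho_{k+1}^2$.
- **(F)** *More than $M_{\rho_k}$ entries dominate $\hat x_k$.* Flush the filter, set $\rho_{k+1}=\rho_k/2$, and keep $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)$.
- **(A)** *Otherwise.* Accept the step: add the entry of $\hat x_k$ to the filter, and set $(x_{k+1},\lambda_{k+1},\rho_{k+1})=(\hat x_k,\hat\lambda_k,\rho_k)$.

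The counting test and the flush are taken from [21]. A *stage* is a maximal run of iterations with the same radius. It consists of accepted iterations followed, if it is finite, by one iteration of type (R) or (F). We treat the iteration as infinite, even if $d_k=0$.

**Definition 2.2** A pair $(x,\lambda)$ is *$\epsilon$-KKT* if $\lambda_{\mathcal I}\ge0$, $\|\nabla L(x,\lambda)\|_*\le\epsilon$, $h(x)\le\epsilon$, and $\lambda_i=0$ whenever $|c_i(x)|>\epsilon$. Its *curvature* is

$$
\mu(x,\lambda;\nu)=\inf\big\{v^T\nabla^2L(x,\lambda)v:\ \|v\|=1,\ \nabla c_i(x)^Tv=0\ \ \forall i\in\mathcal A(x,\nu)\big\},
$$

which is nondecreasing in $\nu$. A KKT pair with $\mu(x,\lambda;0)\ge0$ is called *second-order*.

**Definition 2.3** Let $\epsilon>0$, and let $\mathrm{QP}(x_k,\lambda_k,\rho_k)$ be compatible, with objective $q_k$. Let $\bar d$ be a global minimizer of $q_k(d)+\frac\epsilon2\|d\|$ over its feasible set, and let $\bar\lambda$ be a multiplier of the linearized constraints. The *test pair* of iteration $k$ is $(\bar x,\bar\lambda)=(x_k+\bar d,\bar\lambda)$.

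For the $\ell_\infty$ norm this auxiliary problem is another QP. Test pairs serve only as output and never affect the iterates.

## 3 Global convergence analysis

**Global Convergence Assumptions**

- **A1** Restoration always succeeds, and the iterates lie in a set $S$ on which $f$ varies by at most $\Delta$.
- **A2** On an open convex set containing all points within distance 1 of $S$, the first and second derivatives of $f$ and the $c_i$ are bounded by $\Gamma\ge1$, and the second derivatives are $\Gamma$-Lipschitz.
- **A3** There is $\sigma\in(0,1]$ such that $\|J(x)^Ty\|_*\ge\sigma\|y\|_1$ whenever $x\in S$, $h(x)\le\sigma$, and $y$ vanishes outside $\mathcal A(x,\sigma)$.

*Remark 3.1* Assumptions A2 and A3 hold if $S$ is compact, the second derivatives are locally Lipschitz, and LICQ holds at the feasible points of $S$. By duality, A3 implies that every system $\nabla c_i(x)^Tp=b_i$, $i\in\mathcal A(x,\sigma)$, has a solution with $\|p\|\le\|b\|_\infty/\sigma$.

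Throughout this section we assume A1–A3. Constants, including the generic constant $C$ and those in $\mathcal O(\cdot)$, depend only on $m,\Gamma,\sigma,\Delta,\beta,\gamma,\xi,\zeta$. They do not depend on $M$ or on the tolerances.

We first record three estimates. Let $x\in S$, let $d$ satisfy the linearized constraints at $x$ with $\|d\|\le1$, and put $r(x,d)=c(x+d)-c(x)-J(x)d$. Then

$$
\|r(x,d)\|_\infty\le\tfrac12\Gamma\|d\|^2,\qquad h(x+d)\le C\|d\|^2, \tag{3.1}
$$

and $c_i(x+d)=r_i(x,d)$ if the $i$th linearized constraint is active. If (2.1) holds and $\|\lambda\|_1,\|\hat\lambda\|_1\le C$, Taylor's theorem gives

$$
\|\nabla L(x+d,\hat\lambda)+z\|_*\le C\|d\|\big(\|d\|+\|\hat\lambda-\lambda\|_1\big). \tag{3.2}
$$

Finally, (2.1) says that $J(x)^T(\hat\lambda-\lambda)=-\nabla L(x,\lambda)-\nabla^2L(x,\lambda)d-z$. So if $\|\lambda\|_1\le C$, $h(x)\le\sigma$, and both multipliers vanish outside $\mathcal A(x,\sigma)$, then

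$$
\|\hat\lambda-\lambda\|_1\le C\big(\|\nabla L(x,\lambda)\|_*+\|z\|_*+\|d\|\big). \tag{3.3}
$$

**Lemma 3.1** *There is a constant $\bar\rho\in(0,\frac12]$ such that case (R) does not occur when $\rho_k\le\bar\rho$, and $\hat\lambda_k$ then vanishes outside $\mathcal A(x_k,\sigma)$. Consequently restoration is called at most $2+\log_2(1/\bar\rho)$ times, and $\|\lambda_k\|_1\le C$ for all $k$.*

*Proof* Write $\rho=\rho_k$. By construction, $\rho\|\lambda_k\|_1\le\zeta$. Also $h(x_k)\le C\rho^2$, because $x_k$ comes from restoration or from an accepted step of length at most $2\rho$. Here we use that an empty filter rejects nothing.

Let $\rho$ be so small that $h(x_k)\le\sigma$ and $\Gamma\rho<\sigma$. The linearized constraints outside $\mathcal A(x_k,\sigma)$ are then inactive throughout the trust region. Remark 3.1 gives a feasible $p$ with $\|p\|\le h(x_k)/\sigma$, which is at most $\rho/2$ for small $\rho$. So the QP is compatible.

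For any feasible $p$ with $\|p\|\le\rho/2$, complementarity gives $\hat\lambda_k^TJ(x_k)(d_k-p)\ge0$. Multiplying (2.1) by $d_k-p$, we obtain

$$
\nabla q_k(d_k)^T(p-d_k)\ge z_k^T(d_k-p)\ge\tfrac12\rho\|z_k\|_* . \tag{3.4}
$$

Hence $\|z_k\|_*\le3\|\nabla q_k(d_k)\|_*\le3\Gamma(2+\zeta)$. By A3, $\|\hat\lambda_k\|_1\le4\Gamma(2+\zeta)/\sigma$, which is at most $\zeta/\rho$ for small $\rho$. Multipliers accepted at radii above $\bar\rho$ are bounded by $\zeta/\bar\rho$. ∎

The bound on the multipliers is now fixed, and we reduce $\bar\rho$ below whenever convenient. The next lemma shows that a stage cannot contain many long steps.

**Lemma 3.2** *For $t\in(0,1]$, a stage with radius $\rho$ accepts at most $CM_\rho/t^2$ steps of length at least $t$.*

*Proof* The entries of such steps satisfy $\tau\le\theta\le C$, where $\tau=\xi t^2$. Divide them into strips $\tau\beta^{-l}\le\theta<\tau\beta^{-l-1}$, $l\ge0$. Divide strip $l$ into cells using half-open intervals of $f$-values of length $\gamma\tau\beta^{-l}$.

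A point is dominated by every entry in its own cell, so a cell receives at most $M_\rho+1$ entries. There are $\mathcal O(1+\log(1/t))$ strips, and strip $l$ needs at most $1+\Delta\beta^l/(\gamma\tau)$ cells. The number of cells is therefore at most $C/t^2$. ∎

We now come to the central estimate. A single uncorrected step can miss its predicted progress by an amount of order $\rho^2$. We show that these errors cancel along consecutive steps, up to third-order terms.

Call iteration $l$ *regular* if $\rho_l\le\bar\rho$ and iteration $l-1$ was accepted. For such $l$, write $\rho=\rho_l$ and $r_l=r(x_{l-1},d_{l-1})$. By Remark 3.1, choose $p_l$ with

$$
\nabla c_i(x_l)^Tp_l=-(r_l)_i,\quad i\in\mathcal A(x_l,\sigma),\qquad \|p_l\|\le C\rho^2\le\rho/4 .
$$

On $\mathcal A(x_l,\sigma)$, the linearized constraints take the same values at $p_l$ as those of the previous QP took at $d_{l-1}$. Thus $p_l$ is feasible for the QP at iteration $l$. It is used only in the analysis. We define

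$$
\phi_l=q_l(p_l)-q_l(d_l)\ge0,\qquad g_l=\|\nabla L(x_l,\lambda_l)\|_* .
$$

**Lemma 3.3** *Let iterations $j,\dots,k$ be regular, with radius $\rho$. Then*

$$
\sum_{l=j}^k\phi_l\le2\big(f(x_j)-f(\hat x_k)\big)+C\rho^2+C(k-j+1)\rho^3, \tag{3.5}
$$

*and $g_l\le2\phi_{l-1}/\rho+C\rho$ for $j<l\le k$.*

*Proof* Expanding $q_l$ about $d_l$ and using (3.4) gives $\phi_l\ge\frac12\rho\|z_l\|_*-C\rho^2$. Together with (3.2), this yields

$$
\|z_l\|_*\le2\phi_l/\rho+C\rho\quad(j\le l\le k),\qquad g_l\le\|z_{l-1}\|_*+C\rho\quad(j<l\le k). \tag{3.6}
$$

The second assertion follows.

Put $\hat r_l=r(x_l,d_l)$, and define

$$
\Phi_l=f(x_l)+\lambda_l^Tr_l,\qquad \hat\Phi_l=f(\hat x_l)+\hat\lambda_l^T\hat r_l .
$$

Then $\hat\Phi_l=\Phi_{l+1}$ for $l<k$. A second-order expansion of $L(\cdot,\lambda_l)$ gives

$$
f(\hat x_l)+\lambda_l^T\hat r_l=f(x_l)+q_l(d_l)+\mathcal O(\rho^3).
$$

If $(\lambda_l)_i\ne0$, then $|c_i(x_l)|=|(r_l)_i|\le\sigma$. Hence $\lambda_l$ vanishes outside $\mathcal A(x_l,\sigma)$, and

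$$
q_l(p_l)=\nabla L(x_l,\lambda_l)^Tp_l-\lambda_l^TJ(x_l)p_l+\mathcal O(\rho^4)=\lambda_l^Tr_l+\mathcal O(g_l\rho^2+\rho^4).
$$

We combine these two equations and bound $(\hat\lambda_l-\lambda_l)^T\hat r_l$ by (3.1) and (3.3). The result is

$$
\hat\Phi_l-\Phi_l\le-\phi_l+C\rho^2\big(g_l+\|z_l\|_*+\rho\big).
$$

Summing over $l$, and using (3.6) and $g_j\le C$, we obtain

$$
(1-C\rho)\sum_{l=j}^k\phi_l\le\Phi_j-\hat\Phi_k+C\rho^2+C(k-j+1)\rho^3 .
$$

Choose $\bar\rho$ so that the factor on the left is at least $\frac12$. Since $\Phi_j$ and $\hat\Phi_k$ differ from $f(x_j)$ and $f(\hat x_k)$ by $\mathcal O(\rho^2)$, (3.5) follows. ∎

The quantity $\Phi_l$ is in the spirit of the differentiable exact penalty functions in [13, 19], but the algorithm never evaluates it.

**Definition 3.1** Let $K$ be a constant, $0<t\le\min\{\rho_l,\bar\rho\}$ and $t\le\eta\le2$. Iteration $l$ is *$(t,\eta)$-critical* if iteration $l-1$ was accepted with $\|d_{l-1}\|\le t$, if $g_l\le Kt$, and if its QP has a feasible point $p$ with

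$$
\|p\|\le t/4,\qquad q_l(p)-q_l(d_l)\le K\eta t^2 .
$$

**Theorem 3.1** *There is a constant $K$ for which the following hold.*

(i) *Consider a stage with radius $\rho\le\bar\rho$, and let $\eta=\rho+1/M_\rho$. By the time the filter rejects a point, or $1+M_\rho/\rho^2$ steps have been accepted, the stage has had a $(\rho,\eta)$-critical iteration $l$, with $p=p_l$. This is also true if $\xi=0$.*

(ii) *If iterations $l-1$ and $l$ accept steps of length at most $t/4$, where $0<t\le\min\{\rho_l,\bar\rho\}$, then iteration $l$ is $(t,t)$-critical.*

*Proof* (i) Suppose that $\hat x_k$ is rejected, and let $x_j$ be the oldest iterate whose entry dominates it. Then $k-j+1\ge M_\rho+1\ge2$, iterations $j,\dots,k$ are regular, and

$$
f(x_j)-f(\hat x_k)<\gamma\hat\theta\le C\rho^2 .
$$

By (3.5), the average of $\phi_j,\dots,\phi_k$ is at most $C\eta\rho^2$.

If instead $1+M_\rho/\rho^2$ steps have been accepted, apply (3.5) to all of them except the first. Since $f$ varies by at most $\Delta$, we obtain the same bound on the average.

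In either case some $l\in\{j+1,\dots,k\}$ has $\phi_{l-1}+\phi_l\le C\eta\rho^2$. Lemma 3.3 then gives $g_l\le C\rho$.

(ii) Here $z_{l-1}=0$, so $g_l\le Ct$ by (3.2). Take $p=d_l$. ∎

Thus $M_\rho+1$ dominating entries certify a model decrease of order $\rho^2/M_\rho+\rho^3$. The next lemma converts this into optimality conditions.

**Lemma 3.4** *There is a constant $C_1$ with the following property. If iteration $l$ is $(t,\eta)$-critical and $C_1\eta t\le\epsilon\le1$, then its test pair is $\epsilon$-KKT and satisfies*

$$
\|\bar x-x_l\|\le\|p\|+2K\eta t^2/\epsilon\le t/2,\qquad \|\bar\lambda-\lambda_l\|_1\le C(t+\epsilon), \tag{3.7}
$$

$$
\mu(\bar x,\bar\lambda;C_1t)\ge-C_1(\eta+\epsilon). \tag{3.8}
$$

*Proof* Since $q_l(\bar d)\ge q_l(d_l)$, comparison with $p$ gives $\frac\epsilon2\|\bar d\|\le\frac\epsilon2\|p\|+K\eta t^2$. This is the first part of (3.7) if $C_1\ge8K$.

The trust region is therefore inactive, and $(\bar d,\bar\lambda)$ satisfies (2.1) with a vector $\bar z$ such that $\|\bar z\|_*\le\epsilon/2$. Because $\|d_{l-1}\|\le t$ and $\|\bar d\|\le t$, we have $h(x_l)\le\sigma$, and both $\lambda_l$ and $\bar\lambda$ vanish outside $\mathcal A(x_l,\sigma)$. So (3.3) gives the second part of (3.7).

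By (3.2),

$$
\|\nabla L(\bar x,\bar\lambda)\|_*\le\epsilon/2+Ct(t+\epsilon).
$$

By (3.1), $h(\bar x)\le Ct^2$, and $|c_i(\bar x)|\le Ct^2$ whenever $\bar\lambda_i\neq0$. Since $C_1t^2\le\epsilon\le1$, the pair is $\epsilon$-KKT if $C_1$ is large enough.

For (3.8), let $\mathcal W=\mathcal A(x_l,\Gamma t)$. This set is contained in $\mathcal A(x_l,\sigma)$, and in $\mathcal A(\bar x,C_1t)$ if $C_1\ge2\Gamma$. Let $\|v\|=1$ and $\nabla c_i(\bar x)^Tv=0$ for $i\in\mathcal W$. Remark 3.1 gives $v'$ with $\|v'-v\|\le Ct\le1$ and $\nabla c_i(x_l)^Tv'=0$ for $i\in\mathcal W$.

The points $p\pm\frac t4v'$ have norm less than $t$, so they satisfy the linearized constraints outside $\mathcal W$ as well as those in $\mathcal W$. Global optimality of $d_l$ gives

$$
\frac{t^2}{16}v'^T\nabla^2L(x_l,\lambda_l)v'=q_l(p+\tfrac t4v')+q_l(p-\tfrac t4v')-2q_l(p)\ge-2K\eta t^2 .
$$

Replacing $(v',x_l,\lambda_l)$ by $(v,\bar x,\bar\lambda)$ changes the quadratic form by at most $C(t+\epsilon)$. This proves (3.8). ∎

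We can now prove the two global results.

**Theorem 3.2** *Let A1–A3 hold, and let $0<\epsilon\le\nu\le1$. Among the first*

$$
C\left(\frac{\epsilon^{-2}}{M}+\epsilon^{-3/2}+\nu^{-3}\right) \tag{3.9}
$$

*iterations of Algorithm 2.1, there is one whose test pair is $\epsilon$-KKT and satisfies $\mu(\bar x,\bar\lambda;\nu)\ge-C(\nu+1/M)$. The number of restoration calls is bounded independently of $\epsilon$, $\nu$ and $M$.*

*Proof* For a small constant $\kappa\le\bar\rho$, put

$$
s=\kappa\min\{\sqrt\epsilon,\nu\},\qquad t_*=\min\{s,\kappa M\epsilon\}.
$$

Consider the following two events.

(a) A stage with radius $\rho\le t_*$ ends.

(b) Two consecutive iterations accept steps of length at most $t/4$, where $t=\min\{\rho,s\}$ and $\rho$ is their radius.

By Lemma 3.1 and Theorem 3.1, either event provides a $(t,\eta)$-critical iteration. In (a) we have $t=\rho\le t_*$ and $\eta\le2t+1/M$. In (b) we have $\eta=t\le s$. If $\kappa$ is small enough, then $C_1\eta t\le\epsilon$ and $C_1t\le\nu$ in both cases, and Lemma 3.4 gives the required test pair.

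Until one of these events occurs, all radii exceed $t_*/2$. Moreover, of any two consecutive accepted steps in a stage, one is longer than $\min\{\rho,s\}/4$. By Lemma 3.2, a stage has at most $CM_\rho/\min\{\rho,s\}^2$ such iterations.

The radii are powers of $\frac12$, and $M_\rho\le\min\{M,2/\rho\}$. Hence the stages with $\rho>s$ contribute at most $Cs^{-3}$ iterations. The remaining stages contribute at most $C\min\{M,1/t_*\}/t_*^2$. This is at most $Cs^{-3}$ if $t_*=s$, and at most $C\epsilon^{-2}/M$ otherwise. The last assertion is in Lemma 3.1. ∎

*Remark 3.2* The same bound can be attained with the unmodified entries of [21], that is, with $\xi=0$, if the constants are known. Start at a feasible point with the radius $\rho=t_*$. By Theorem 3.1(i) and Lemma 3.4, the required test pair appears no later than the first rejection, and within $2+M_\rho/\rho^2$ iterations. This number is bounded by (3.9).

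**Theorem 3.3** *Let A1–A3 hold with $S$ compact. Then $\{(x_k,\lambda_k)\}$ has an accumulation point $(x^*,\lambda^*)$ that is a KKT pair and satisfies*

$$
\mu(x^*,\lambda^*;0)\ge-C/M .
$$

*In particular, this pair is second-order if $M=\infty$.*

*Proof* If there are infinitely many stages, Theorem 3.1(i) gives a critical iteration in every sufficiently late stage. Otherwise Lemma 3.2 shows that $d_k\to0$, and Theorem 3.1(ii) applies. In both cases there is an infinite sequence of $(t,\eta)$-critical iterations with $t\to0$ and $\limsup\eta\le1/M$.

Let $(x^*,\lambda^*)$ be the limit of any convergent subsequence of the corresponding pairs $(x_l,\lambda_l)$. Apply Lemma 3.4 with $\epsilon=C_1\eta t\to0$. By (3.7), the test pairs have the same limit, which is therefore a KKT pair.

Eventually $\mathcal A(\bar x,C_1t)\subseteq\mathcal A(x^*,0)$. By LICQ at $x^*$, every unit vector tangent to the constraints in $\mathcal A(x^*,0)$ at $x^*$ is a limit of unit vectors tangent to them at $\bar x$. Passing to the limit in (3.8) completes the proof. ∎

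The same proof gives a second-order accumulation point for any positive integer levels with $M_\rho\to\infty$ as $\rho\to0$, however slowly they grow.

## 4 Local convergence analysis

A KKT pair $(x^*,\lambda^*)$ satisfies the *second-order sufficient condition* (SOSC) if $v^T\nabla^2L(x^*,\lambda^*)v>0$ for all nonzero $v$ in the critical cone. This cone is defined by $\nabla c_i(x^*)^Tv\le0$ for $i\in\mathcal A(x^*,0)$, with equality when $i\in\mathcal E$ or $\lambda_i^*>0$.

**Local Convergence Assumptions**

- **A4** The set $S$ is compact, and $M=\infty$.
- **A5** Every second-order accumulation point of $\{(x_k,\lambda_k)\}$ satisfies SOSC.

Assumption A5 holds, for example, if every KKT point in $S$ has strict complementarity and a nonsingular reduced Hessian.

In this section constants may also depend on $(x^*,\lambda^*)$. Put $e(x,\lambda)=\|x-x^*\|+\|\lambda-\lambda^*\|_1$. We use a known error bound; see [15] or [16, Proposition 1.43]. Under LICQ and SOSC, near $(x^*,\lambda^*)$ the error $e(x,\lambda)$ is at most a constant times

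$$
\|\nabla L(x,\lambda)\|_*+\|c_{\mathcal E}(x)\|_1+\|\min\{\lambda_{\mathcal I},-c_{\mathcal I}(x)\}\|_1 .
$$

In particular,

$$
e(x,\lambda)\le C\epsilon\quad\text{for every $\epsilon$-KKT pair near }(x^*,\lambda^*). \tag{4.1}
$$

The next lemma is the familiar local estimate for SQP (compare Bonnans [1]), in the form that we need.

**Lemma 4.1** *Let LICQ and SOSC hold at $(x^*,\lambda^*)$. There is $\delta>0$ such that, if $e(x,\lambda)\le\delta$ and $d$ is a global solution of $\mathrm{QP}(x,\lambda,\rho)$ with $\|d\|\le\delta$, then $\|d\|\le C\|x-x^*\|$. If also $\|d\|<\rho$, then*

$$
e(x+d,\hat\lambda)\le C\,e(x,\lambda)\,\|x-x^*\| . \tag{4.2}
$$

*Proof* If the first assertion fails, there is a sequence, whose index we omit, with $(x,\lambda)\to(x^*,\lambda^*)$, $0\ne d\to0$, $\|x-x^*\|=o(\|d\|)$ and $d/\|d\|\to v$.

By LICQ, there is $p=\mathcal O(\|x-x^*\|)$ that satisfies the linearized constraints in $\mathcal A(x^*,0)$ with equality. This $p$ is eventually feasible for the QP. Since $\nabla L(x,\lambda^*)=o(\|d\|)$,

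$$
0\ge q(d)-q(p)=-\sum_i\lambda_i^*\big(c_i(x)+\nabla c_i(x)^Td\big)+\tfrac12d^T\nabla^2L(x^*,\lambda^*)d+o(\|d\|^2).
$$

Each term $-\lambda_i^*(c_i(x)+\nabla c_i(x)^Td)$ is nonnegative, and hence $\mathcal O(\|d\|^2)$. It follows that $v$ lies in the critical cone and $v^T\nabla^2L(x^*,\lambda^*)v\le0$. This contradicts SOSC.

If $\|d\|<\rho$, then $z=0$. For small $\delta$, the multiplier $\hat\lambda$ vanishes outside $\mathcal A(x^*,0)$, so (2.1) and LICQ give $\|\hat\lambda-\lambda^*\|_1\le C\|x-x^*\|$. By (3.1) and (3.2), the pair $(x+d,\hat\lambda)$ is $\epsilon$-KKT with $\epsilon=Ce(x,\lambda)\|x-x^*\|$. Now apply (4.1). ∎

**Theorem 4.1** *Let A1–A5 hold. Then Algorithm 2.1 has finitely many stages, and the trust region is eventually inactive. The sequence $\{(x_k,\lambda_k)\}$ converges q-quadratically to a KKT pair satisfying SOSC, and $\{x_k\}$ converges q-superlinearly.*

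*Proof* Suppose that there are infinitely many stages. As in the proof of Theorem 3.3, a subsequence of the critical iterations $l$ from Theorem 3.1(i) converges to a second-order pair $(x^*,\lambda^*)$. This pair satisfies SOSC by A5.

For these iterations, $t=\rho$, $\eta\le2\rho$ and $\|p\|\le C\rho^2$. Apply Lemma 3.4 with $\epsilon=\rho^{3/2}$. Then (3.7) and (4.1) give

$$
e(x_l,\lambda_l)\le C\rho^{3/2}.
$$

Take such an $l$ with $\rho$ sufficiently small. By Lemma 4.1 and induction, for the rest of this stage and throughout the next one, the error does not increase and every step has length at most $C\rho^{3/2}<\rho/2$. Thus (4.2) applies to all these steps.

In particular, $\|x_k-x^*\|\le2\|d_k\|$, and after an accepted step,

$$
\|d_{k+1}\|\le C\|x_{k+1}-x^*\|\le C\rho^{3/2}\|d_k\| .
$$

Since $\xi\|d\|^2\le\hat\theta\le C\|d\|^2$, every trial point of the next stage satisfies $\hat\theta\le\beta\theta_j$ for all entries of that stage. That stage therefore never ends, which is a contradiction.

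So there is a last stage, and $d_k\to0$ by Lemma 3.2. Let $(x^*,\lambda^*)$ be the accumulation point of Theorem 3.3, which satisfies SOSC by A5. At some late iteration the error is as small as we wish. From then on (4.2) applies at every iteration, and it gives both rates. ∎

## 5 Lower bounds

We now show that the dependence on $M$ is imposed by the filter itself. In this section the norm is $\|\cdot\|_\infty$, $\xi\ge0$, and $M\ge0$ is finite. We write $N=M+1$. Increasing $\beta$ only weakens the acceptance test, so we may assume that $\beta\ge0.9$.

All examples have variables $x=(y,w)\in\mathbb R^2\times\mathbb R^4$ and constraints

$$
c(x)=w-\tfrac14(\cos y_1,\ \sin y_1,\ \cos y_2,\ \sin y_2)^T=0 . \tag{5.1}
$$

These satisfy A3 everywhere with $\sigma=1$. The objectives depend only on $u=(y_1+y_2)/2$ and $v=(y_1-y_2)/2$. Note that $\|d_y\|_\infty=|d_u|+|d_v|$.

**Definition 5.1** A *level-$M$ run* is a sequence $x_{k+1}=x_k+d_k$, with $\lambda_0=0$, in which $d_k$ is a global solution of $\mathrm{QP}(x_k,\lambda_k,\rho_k)$ with multiplier $\lambda_{k+1}$. The radii $\rho_k>0$ are arbitrary, subject to two conditions.

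(i) $2\|c(x_k)\|_\infty\le\rho_k\le1$.

(ii) For $k\ge N$, the point $x_{k+1}$ is acceptable to the entry of at least one of $x_{k-M},\dots,x_k$.

Condition (i) ensures that returning to the linearized constraints takes at most half of the radius. Condition (ii) is weaker than being dominated by at most $M$ earlier iterates. We write $(\theta_k,f_k)$ for the entry of $x_k$, and put

$$
\theta_-=\xi+\tfrac19,\qquad\theta_+=\xi+\tfrac38,\qquad\text{so that }\theta_+\le\tfrac{27}8\theta_- .
$$

**Lemma 5.1** *Let $2\|c(x)\|_\infty\le\rho\le1$. A global solution $d$ of $\mathrm{QP}(x,0,\rho)$ has multiplier zero, and $(d_u,d_v)$ minimizes the quadratic Taylor model of $f$ over $|d_u|+|d_v|\le\rho$. Moreover, $\|c(x+d)\|_\infty\le\rho^2/8$. If $|d_u|+|d_v|=\rho$, then*

$$
\theta_-\rho^2\le\hat\theta\le\theta_+\rho^2 .
$$

*Proof* For every $d_y$ in the trust region, the linearized constraints determine $d_w$, and $\|d_w\|_\infty\le\rho/2+\rho/4<\rho$. So the bounds on $d_w$ are inactive, and the $w$-components of (2.1) give $\hat\lambda=0$.

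For $|s|\le1$, the Euclidean norm of the error in linearizing $(\cos,\sin)$ over a step $s$ is $|e^{\mathrm is}-1-\mathrm is|$. This lies between $\frac{11}{24}s^2$ and $\frac12s^2$. Hence $\|c(x+d)\|_\infty\le\rho^2/8$. If $\|d_y\|_\infty=\rho$, it also follows that $\frac{11}{96}\rho^2\le h(x+d)\le\frac{\sqrt2}4\rho^2$. ∎

**Theorem 5.1** *Let $0<\epsilon\le1/8$ and $f=-\sin(4\epsilon u)$, and start at the feasible point with $y=0$. In every level-$M$ run, no point within distance 1 of $x_k$ belongs to an $\epsilon$-KKT pair as long as*

$$
k<\frac{(1-\beta)\theta_-}{64(\theta_++2/\gamma)}\cdot\frac{\epsilon^{-2}}{M+1}.
$$

*The constants in A1–A3 are independent of $\epsilon$ and $M$.*

*Proof* For $|4\epsilon u|\le1$ we have $\partial f/\partial u<-2\epsilon$ and $|\partial^2f/\partial u^2|\le16\epsilon^2\le2\epsilon$. In this range the QP step is therefore $d_u=\rho$, $d_v=0$. Also, for every $\lambda$,

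$$
\|\nabla L(x,\lambda)\|_1\ge\|\lambda\|_1+|\partial f/\partial u|-\tfrac14\|\lambda\|_1>2\epsilon .
$$

Let $\bar k$ be the first index with $u_{\bar k}>1/(4\epsilon)-1$. No point within distance 1 of an earlier iterate is $\epsilon$-KKT, so it suffices to bound $\bar k$ from below when it is finite. We have $\sum_{k<\bar k}\rho_k=u_{\bar k}\ge1/(8\epsilon)$, and $f_k$ decreases by at most 1 in total up to index $\bar k$.

By condition (ii) and the monotonicity of $f_k$, every $j$ with $N<j\le\bar k$ has a predecessor $j'\in\{j-N,\dots,j-1\}$ such that

$$
\theta_j\le\beta\theta_{j'}+(f_{j'}-f_j)/\gamma .
$$

Divide $1,\dots,\bar k$ into consecutive blocks of length $N$, the last possibly shorter. Let $T_l$ be the largest $\theta_j$ in block $l=0,1,\dots$. Following predecessors from block $l\ge1$ into block $l-1$ gives

$$
T_l\le\beta T_{l-1}+D_l/\gamma,
$$

where $D_l$ is the decrease of $f$ over these two blocks. Since $T_0\le\theta_+$ and $\sum_lD_l\le2$,

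$$
\theta_-\sum_{k<\bar k}\rho_k^2\le N\sum_lT_l\le\frac{N(\theta_++2/\gamma)}{1-\beta}.
$$

The Cauchy–Schwarz inequality $(\sum\rho_k)^2\le\bar k\sum\rho_k^2$ completes the proof. ∎

The second example uses the fact that a radius proportional to the gradient can keep exact trust-region steps on a line leading to a saddle point; see also [20]. Here the filter forces the radius to be that small.

**Theorem 5.2** *Let*

$$
a=\frac{\gamma\theta_-}{8(M+1)},\qquad b=\frac{1-\beta}{2(M+1)},\qquad f=\frac a2\,(bu^2-v^2).
$$

*The only KKT point $x^*$ has $y=0$ and multiplier zero. It is a nondegenerate saddle point with $\mu(x^*,0;0)=-a$. Every level-$M$ run from the feasible point with $v=0$ and $u=N+2/b$ converges, and its limit is either $x^*$ or not a KKT point. The constants in A1–A3 are independent of $M$.*

*Proof* The statements about $x^*$ follow by eliminating $w$. On the set where $v=0$ and $0\le u\le u_0$, both $bu_0$ and $abu_0^2$ are bounded independently of $M$. This gives the statement about A1–A3.

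Because $f$ is strictly concave in $v$, every QP solution has $|d_u|+|d_v|=\rho$. We first show that

$$
v_k=0\ \text{ and }\ \rho_k\le bu_k\quad\Longrightarrow\quad d_u=-\rho_k,\ d_v=0 . \tag{5.2}
$$

For a feasible step, put $s=\rho_k+d_u$. Then $|d_v|\le\min\{s,\rho_k\}$, and

$$
f(u_k+d_u,d_v)-f(u_k-\rho_k,0)\ge a\,s\big(b(u_k-\rho_k)-\rho_k/2\big).
$$

The last factor is positive, since $b(u_k-\rho_k)\ge(1-b)\rho_k$ and $b\le1/20$. This proves (5.2).

We now prove by induction that, for all $j\ge1$,

$$
v_j=0,\qquad u_j=u_{j-1}-\rho_{j-1}\ge(1-b)u_{j-1}>0,\qquad \theta_j\le\theta_-b^2u_j^2 . \tag{5.3}
$$

For $j\le N$ this follows from (5.2), since $\rho_{j-1}\le1$, $bu_j\ge2$ and $\theta_j\le\theta_+\le4\theta_-$.

Suppose that (5.3) holds up to some $k\ge N$. Put

$$
Y=bu_k,\qquad T=(\theta_{k+1}/\theta_-)^{1/2}\ge\rho_k .
$$

It suffices to show that $T\le(1-b)Y$. Indeed, (5.2) then applies, and $u_{k+1}\ge(1-b)u_k$ gives $T\le bu_{k+1}$.

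Let $x_{k+1}$ be acceptable to $x_j$, where $k-M\le j\le k$. Since $(1-b)^{2N}\ge1-2Nb=\beta$,

$$
u_j^2\le(1-b)^{-2M}u_k^2\le(1-b)^2u_k^2/\beta .
$$

If $\theta_{k+1}\le\beta\theta_j$, then $T^2\le\beta b^2u_j^2\le(1-b)^2Y^2$, as required.

Otherwise $\gamma\theta_-T^2\le f_j-f_{k+1}$. We have

$$
f_j-f_k\le\frac{ab}2\Big(\frac1\beta-1\Big)u_k^2\le2aNY^2,\qquad
f_k-f_{k+1}\le a\big(YT+\tfrac12T^2\big).
$$

As $\gamma\theta_-=8aN$, it follows that $8T^2\le2Y^2+YT+\frac12T^2$. This is impossible for $T\ge\frac34Y$. Hence $T<\frac34Y\le(1-b)Y$, and the induction is complete.

Thus $u_k$ decreases to a limit $u_\infty\ge0$, the radii are summable, and $c(x_k)\to0$. The run converges to the feasible point with $v=0$ and $u=u_\infty$. This point is KKT only if $u_\infty=0$. ∎

**Corollary 5.1**

(i) *For finite $M$, the orders $\epsilon^{-2}/M$ in Theorem 3.2 and $1/M$ in Theorem 3.3 are attained by Algorithm 2.1.*

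(ii) *Consider Algorithm 2.1 of [21], with any level for its local filter, $\beta\ge0.9$, radii at most 1, exact Hessians formed from the QP multipliers with $\lambda_0=0$, and global QP solutions. It converges to the saddle point in the example of Theorem 5.2 with $M=0$ and $\xi=0$.*

*Proof* (i) We check that the accepted steps form a level-$M$ run, up to index $\bar k$ in the first example. The first trial point of a stage is always accepted, so consecutive accepted radii differ by at most a factor 2. Lemma 5.1 and induction then give condition (i) of Definition 5.1 and exclude case (R).

If the filter has more than $M_\rho$ entries, an accepted point is acceptable to one of the last $M_\rho+1$ of them. Otherwise, in any stage but the first, the starting point $x_j$ of the stage is among the last $M+1$ iterates. It was produced with radius $2\rho$, so

$$
\hat\theta\le\theta_+\rho^2\le\tfrac{27}{32}\theta_j\le\beta\theta_j .
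$$

In the first stage, condition (ii) does not yet apply to such steps. Theorems 5.1 and 5.2, together with Theorem 3.3, now give the claim.

(ii) All steps reach the trust-region boundary, so the algorithm of [21] uses only its monotone global filter. Since $f$ is quadratic and the multipliers vanish, actual and predicted reductions agree. The sufficient reduction test therefore rejects nothing.

For $k\ge1$, the inner loop starts with a radius of at least $\rho_{k-1}$ and halves it. By Lemma 5.1, a radius in $(\rho_{k-1}/4,\rho_{k-1}/2]$ gives $h(\hat x)\le\beta h(x_k)$ and $f(\hat x)\le f(x_k)$. Such a point is acceptable to $x_k$, and to every entry to which $x_k$ was acceptable. Hence $\rho_k>\rho_{k-1}/4\ge2\|c(x_k)\|_\infty$, and the iterates form a level-0 run.

Suppose that $u_\infty>0$. Then every trial radius below a fixed threshold respects the algorithm's upper bound on $h$ and gives $f(\hat x)\le f(x_k)-\gamma h(\hat x)$. Such a point is acceptable to all earlier iterates, because $f_k$ is decreasing. The radii would be bounded away from zero, contradicting their summability. So $u_\infty=0$. ∎

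## 6 Conclusion and discussion

The level of a nonmonotone filter has a precise worst-case value. Under A1–A3, level $M$ reduces the first-order complexity of uncorrected trust-region SQP by a factor $M$, until the order $\epsilon^{-3/2}$ is reached, and it gives second-order accuracy of order $1/M$. The examples show that both gains are best possible in the class of Definition 5.1. Keeping the objective in the filter does not by itself exclude saddle points. A level that grows as the radius shrinks guarantees a second-order accumulation point for bounded iterates, and with level $\lceil1/\rho\rceil$ it also gives the complexity and local rate for which SOC steps have been used.

Some restrictions should be kept in mind. As in [21], the QPs must be solved globally, which is NP-hard in general, although tractable for equality constraints with the Euclidean norm. Our constraint qualification is stronger than the one in the global analysis of [21]. The second-order condition concerns the tangent space of all active constraints, which can be smaller than the critical cone. The saddle example starts on a special line and says nothing about random starting points. Finally, Algorithm 2.1 never enlarges its radius, and we have not tested it numerically. Whether the same bounds hold with the usual radius enlargements remains open.

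## References

1. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. **29**, 161–186 (1994)
2. Byrd, R.H., Schnabel, R.B., Shultz, G.A.: A trust region algorithm for nonlinearly constrained optimization. SIAM J. Numer. Anal. **24**, 1152–1170 (1987)
3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
4. Cartis, C., Sampaio, P.R., Toint, P.L.: Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. Optimization **64**, 1349–1361 (2015)
5. Chamberlain, R.M., Powell, M.J.D., Lemaréchal, C., Pedersen, H.C.: The watchdog technique for forcing convergence in algorithms for constrained optimization. Math. Program. Stud. **16**, 1–17 (1982)
6. Curtis, F.E., Robinson, D.P., Samadi, M.: A trust region algorithm with a worst-case iteration complexity of $\mathcal O(\epsilon^{-3/2})$ for nonconvex optimization. Math. Program. **162**, 1–32 (2017)
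7. Dennis, J.E., Vicente, L.N.: On the convergence theory of trust-region-based algorithms for equality-constrained optimization. SIAM J. Optim. **7**, 927–950 (1997)
8. Dimou, N., O'Neill, M.J.: A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747 (2026)
9. Ding, A., Tran, T.H., Vicente, L.N.: Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567 (2026)
10. Fletcher, R., Leyffer, S.: Nonlinear programming without a penalty function. Math. Program. **91**, 239–269 (2002)
11. Fletcher, R., Leyffer, S., Toint, P.L.: On the global convergence of a filter-SQP algorithm. SIAM J. Optim. **13**, 44–59 (2002)
12. Gould, N.I.M., Toint, P.L.: Global convergence of a non-monotone trust-region SQP-filter algorithm for nonlinear programming. Report RAL-TR-2003-003, Rutherford Appleton Laboratory (2003)
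13. Goyens, F., Eftekhari, A., Boumal, N.: Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. J. Optim. Theory Appl. **201**, 1198–1228 (2024)
14. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
15. Hager, W.W., Gowda, M.S.: Stability in the presence of degeneracy and error estimation. Math. Program. **85**, 181–192 (1999)
16. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
17. Luenberger, D.G., Ye, Y.: Linear and Nonlinear Programming, 5th edn. Springer, Cham (2021)
18. Nabou, Y., Necoara, I.: Moving higher-order Taylor approximations method for smooth constrained minimization problems. arXiv:2402.15022 (2024)
19. Powell, M.J.D., Yuan, Y.: A recursive quadratic programming algorithm that uses differentiable exact penalty functions. Math. Program. **35**, 265–278 (1986)
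20. Rieussec, J., Bastin, F.: A numerical study of radius update rules in trust-region algorithms. arXiv:2610.26134 (2026)
21. Shen, C., Leyffer, S., Fletcher, R.: A nonmonotone filter method for nonlinear optimization. Comput. Optim. Appl. **52**, 583–607 (2012)
22. Ulbrich, S.: On the superlinear local convergence of a filter-SQP method. Math. Program. **100**, 217–245 (2004)
23. Wächter, A., Biegler, L.T.: Line search filter methods for nonlinear programming: local convergence. SIAM J. Optim. **16**, 32–48 (2005)
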